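\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asA}{A}
\newtheorem{asB}{B}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\TT{\mathsf{T}}
\def\Id{\mathrm{Id}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Var{\mathrm{Var}}
\def\df{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\ep{\varepsilon}
\def\wh#1{\widehat{#1}}
\def\ol#1{\overline{#1}}
\def\toD{\stackrel{d}{\longrightarrow}}

\title{Efficient drift inference in Gaussian processes with an unknown kernel, and a sharp sampling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

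\begin{document}
\maketitle

\begin{abstract}
We estimate a parametric drift observed at high frequency in stationary Gaussian noise whose kernel is unknown and is not modeled parametrically. A reweighted least squares estimator is shown to maximize the known-kernel likelihood up to a vanishing error, and to be asymptotically normal with the exact Fisher information as its normalization. Nonlinear families are allowed, and linear families need no smoothness, growth or Grenander condition. For $n$ observations over a horizon $T_n$, efficiency uniformly over linear drifts and over each Lipschitz class of log-spectra is possible if and only if $T_n/\log n\to\infty$. The estimator improves the known rates of the local increment estimator for all power drifts. Under the Gaussian kernel the rate can be exponential in the inverse squared mesh.

\medskip\noindent
{\it Keywords:} Gaussian processes, high-frequency data, adaptive estimation, feasible generalized least squares\\
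{\it MSC2020:} 62M10; 62F12, 62M15, 60G15.
\end{abstract}

\section{Introduction}

Data recorded along time are often described by a deterministic trend plus a stationary Gaussian process. How well the trend can be estimated depends on the noise kernel, which is seldom known. We ask whether anything is lost by not knowing it.

The model is
\begin{equation}\label{model}
X_t=Z_t+\int_0^t\mu_\xi(s)\,\df s,\qquad t\ge0,
\end{equation}
where $\xi\in\R^p$ is unknown and $Z$ is centered, stationary and Gaussian with kernel $K$. The observation times are $t_i=ih_n$, $0\le i\le n$, where $h_n\to0$ and $T_n=nh_n\to\infty$.

Shimizu~\cite{shi} estimates $\xi$ by least squares on first-order increments. His Theorem~3.2 and Corollary~3.1 give asymptotic normality with a sandwich covariance. They require a drift with bounded time derivative, a common rate for all coordinates, a limit for the covariance of the score, and upper bounds on the mesh. The estimator can be inconsistent for decaying drifts. Optimality is not addressed there, and trajectory fitting, residual-based kernel estimation and feasible confidence regions are left open.

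Efficient regression in stationary noise has a long history. Grenander~\cite{gre} found conditions on the regressors under which ordinary least squares is asymptotically efficient; see \cite{h75,ir} for continuous time. Hannan~\cite{h63,h71} obtained efficiency in linear and nonlinear regression by weighting with an estimated spectrum, for a fixed sampling interval and regressors of Grenander type. This is the closest predecessor of our method. Ing, Chiou and Guo~\cite{icg} estimate the inverse covariance matrix of a fixed long-memory sequence from regression residuals. Best linear estimators for a known kernel are studied in \cite{dpz}, and efficient estimation of kernel parameters on a fixed domain in \cite{cas}.

High-frequency sampling raises two difficulties. The condition number of the covariance matrix diverges, exponentially fast for analytic kernels, and the information about $\xi$ may sit where the spectrum is smallest. Also, the number of spectral values to be estimated may be close to $n/\log n$. They are computed from the same noise as the score, so their consistency does not imply efficiency.

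We construct an estimator that overcomes both difficulties. Theorem~\ref{thm:cons} shows that it nearly maximizes the exact likelihood, and Theorem~\ref{thm:clt} gives
\[
J_n^{1/2}(\wh\xi_n-\xi_0)\toD{\cal N}(0,\Id_p),
\]
where $J_n$ is the finite-sample Fisher information for \emph{known} $K$. It also gives confidence regions. None of the four requirements of \cite{shi} listed above is imposed. Theorem~\ref{thm:sharp} identifies $T_n/\log n\to\infty$ as the exact condition for such adaptation over Lipschitz log-spectra. We know of no earlier efficiency theorem for general drifts in this regime, nor of an earlier threshold of this kind. The main tool is a decoupling inequality, Lemma~\ref{lem:dec}, which removes the dependence between weights and score without sample splitting.

Our hypotheses and those of \cite{shi} are not nested. We exclude zeros and poles of the spectrum, and we measure the regularity of a nonlinear family in the information norm. Every case for which \cite{shi} computes a rate is covered, after thinning the sample if the mesh is very fine.

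Section~\ref{sec:model} gives the assumptions and the estimator. Section~\ref{sec:main} contains the theorems and examples, Section~\ref{sec:concl} some closing comments, and Section~\ref{sec:proofs} the proofs.

\subsection*{Notation}
\begin{itemize}
\item $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ are the Euclidean, maximum and operator norms. Symmetric matrices are ordered as quadratic forms, and $\mathbf1=(1,\dots,1)^\top$.
\item The positive constants $c,C$ do not depend on $n$ and may change from line to line.
\item For an even $2\pi$-periodic function $\phi$, the matrix $\TT(\phi)$ has entries $\frac1{2\pi}\int_{-\pi}^\pi e^{\ii(j-k)x}\phi(x)\,\df x$, $0\le j,k\le n$. Thus $\phi\le\phi'$ implies $\TT(\phi)\le\TT(\phi')$.
\end{itemize}

\section{Models and Assumptions}\label{sec:model}

Let $\Xi\subset\R^p$ be open and let $\xi_0\in\Xi$ be the true value. The observations form a vector
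\[
\mathbf X=M_n(\xi_0)+\mathbf Z\in\R^{n+1},\qquad M_n(\xi)=\Bigl(\int_0^{t_i}\mu_\xi(s)\,\df s\Bigr)_{0\le i\le n}.
\]
We assume that $M_n$ is continuous and that $M_n(\ol\Xi)$ is closed, so that the minima below are attained. The noise has a positive spectral density $f$, normalized by $K(t)=\frac1{2\pi}\int e^{\ii\lambda t}f(\lambda)\,\df\lambda$. Then $\mathbf Z$ has covariance
\[
\Sigma_n=\TT(\phi_n),\qquad \phi_n(x)=\frac1{h_n}\sum_{k\in\mathbb Z}f\Bigl(\frac{x+2\pi k}{h_n}\Bigr).
\]
The estimator has one tuning parameter, a number $D_n$ of frequency bands. There is one assumption on the noise.

\begin{asA}
We have $\rho_n:=\delta_n+\omega_n\to0$, where
\[
\delta_n=\Bigl(\frac{D_n\log n}{n}\Bigr)^{1/2},\qquad
\omega_n=\sup_{|x-x'|\le1/D_n}|\log\phi_n(x)-\log\phi_n(x')|.
\]
\end{asA}

To state the assumptions on the drift, put
\[
\theta_n(\xi)=\Sigma_n^{-1/2}\{M_n(\xi)-M_n(\xi_0)\},\qquad\Theta_n=\theta_n(\ol\Xi),\qquad\ep=\Sigma_n^{-1/2}\mathbf Z\sim{\cal N}(0,\Id).
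\]
For known $K$, the log-likelihood ratio and the Fisher information are
\[
\ell_n(\xi)=\theta_n(\xi)^\top\ep-\tfrac12|\theta_n(\xi)|^2,\qquad J_n=\dot M_n(\xi_0)^\top\Sigma_n^{-1}\dot M_n(\xi_0),
\]
where $\dot M_n$ is the Jacobian matrix.

\begin{asB}
For large $n$ and all $0<s\le1\le r$, the set $\{\theta\in\Theta_n:|\theta|\le r\}$ can be covered by $(Cr/s)^C$ balls of radius $s$. Moreover, either $\dim\operatorname{span}\Theta_n\le C$ or $\sup_{\theta\in\Theta_n}|\theta|\le n^C$.
\end{asB}

\begin{asB}
$M_n$ is continuously differentiable on $\Xi$, and $J_n$ is nonsingular for large $n$. For each $r>0$, the points $\xi_{n,u}=\xi_0+J_n^{-1/2}u$ with $|u|\le r$ lie in $\Xi$ for large $n$, and
\[
\sup_{|u|\le r}\bigl\|\Sigma_n^{-1/2}\{\dot M_n(\xi_{n,u})-\dot M_n(\xi_0)\}J_n^{-1/2}\bigr\|\to0.
\]
\end{asB}

\begin{asB}
$\displaystyle\lim_{r\to\infty}\liminf_{n\to\infty}\ \inf\{|\theta_n(\xi)|:\xi\in\ol\Xi,\ |J_n^{1/2}(\xi-\xi_0)|>r\}=\infty$.
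\end{asB}

These conditions are of the kind used for maximum likelihood with a known noise law; compare \cite{ih}.

\begin{remark}\label{rem:B}
(a) Let $\mu_\xi=\xi^\top g$ with any locally integrable $g$. Then B1 holds. So do B2 and B3 if $J_n^{-1}\to0$, or if $\Xi=\R^p$ and $J_n$ is nonsingular.

(b) Let $\Xi$ be bounded and convex, and let $r_n\to\infty$ with $r_n\le n^C$. If $|\theta_n(\xi)|\ge cr_n|\xi-\xi_0|$ and the first two derivatives of $\theta_n$ are uniformly $O(r_n)$, then B1--B3 follow from the mean value theorem.
\end{remark}

\paragraph{Weighted contrast functions.}
Write $D=D_n$. For $1\le j\le D$, let $x_j=\pi(j-\frac12)/D$ and $I_j=\{x:\pi(j-1)/D\le|x|<\pi j/D\}$. Define a taper $w=(w_0,\dots,w_N)$ by
\begin{equation}\label{taper}
W(x)=\sum_{k=0}^Nw_ke^{\ii kx}=\prod_{r=1}^D\Bigl(\frac1{k_r}\sum_{s=0}^{k_r-1}e^{\ii sx}\Bigr),\qquad k_r=\lceil3D/r\rceil.
\end{equation}
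Here $N\le3D(1+\log D)$, which is $o(n)$ under A1. The power of $v\in\R^{n+1}$ in the $j$th band is measured by
\[
Q_j(v)=\frac1{(n+1-N)|w|^2}\sum_{s=0}^{n-N}\Bigl|\sum_{k=0}^Nw_ke^{-\ii kx_j}v_{s+k}\Bigr|^2.
\]
This is Welch's averaged periodogram~\cite{wel}. The product \eqref{taper} is a discrete form of Ingham's construction~\cite{ing}; on the role of tapers against leakage, see Dahlhaus~\cite{dah}. For $\psi\in(0,\infty)^D$, set
\[
\Sigma[\psi]=\TT\Bigl(\sum_j\psi_j1_{I_j}\Bigr),\qquad H_n(\xi;\psi)=\{\mathbf X-M_n(\xi)\}^\top\Sigma[\psi]^{-1}\{\mathbf X-M_n(\xi)\}.
\]
Start from $\psi^{(0)}_j=\inf_{\xi\in\ol\Xi}Q_j(\mathbf X-M_n(\xi))$, and for $k\ge1$ choose measurably
\begin{equation}\label{est}
\begin{aligned}
\xi^{(k)}&\in\arg\min_{\xi\in\ol\Xi}H_n(\xi;\psi^{(k-1)}),\\
\psi_j^{(k)}&=\min\bigl\{Q_j(\mathbf X-M_n(\xi^{(k)})),\,(1+\delta_n)\psi_j^{(0)}\bigr\}.
\end{aligned}
\end{equation}
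With $k_*=\lceil\log n\rceil$, our estimators are
\[
\wh\xi_n=\xi^{(k_*)},\qquad\wh\Sigma_n=\Sigma[\psi^{(k_*-1)}],\qquad\wh J_n=\dot M_n(\wh\xi_n)^\top\wh\Sigma_n^{-1}\dot M_n(\wh\xi_n).
\]
They are defined arbitrarily when these formulas make no sense, for instance if some $\psi_j^{(0)}=0$. The first step fits $\xi$ separately in each band, so no pilot estimator is needed.

\section{Main Results and Examples}\label{sec:main}

\subsection{Main Theorems}

The first theorem requires no differentiability.

\begin{thm}\label{thm:cons}
Under A1 and B1, we have $|\theta_n(\wh\xi_n)|=O_p(1)$ and
\[
\sup_{\xi\in\ol\Xi}\ell_n(\xi)-\ell_n(\wh\xi_n)=O_p(\rho_n),\qquad\|\Sigma_n^{1/2}\wh\Sigma_n^{-1}\Sigma_n^{1/2}-\Id\|=O_p(\rho_n).
\]
In particular, $\wh\xi_n$ is consistent if
\begin{equation}\label{sep}
\inf_{\xi\in\ol\Xi,\ |\xi-\xi_0|\ge r}|\theta_n(\xi)|\to\infty\quad\text{for every }r>0.
\end{equation}
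If \eqref{sep} fails, no estimator is uniformly consistent on $\ol\Xi$, even when $K$ is known.
\end{thm}

\begin{thm}\label{thm:clt}
Suppose A1 and B1--B3 hold, and let $\Delta_n=J_n^{-1/2}\dot M_n(\xi_0)^\top\Sigma_n^{-1}\mathbf Z\sim{\cal N}(0,\Id_p)$. Then
\[
J_n^{1/2}(\wh\xi_n-\xi_0)=\Delta_n+o_p(1)\toD{\cal N}(0,\Id_p),\qquad(\wh\xi_n-\xi_0)^\top\wh J_n(\wh\xi_n-\xi_0)\toD\chi^2_p.
\]
Moreover, uniformly over bounded sets of $u$,
\begin{equation}\label{lan}
\ell_n(\xi_{n,u})=u^\top\Delta_n-\tfrac12|u|^2+o_p(1).
\end{equation}
\end{thm}

By \eqref{lan}, the model with known $K$ is locally asymptotically normal with central sequence $\Delta_n$. The expansion of $\wh\xi_n$ therefore says that it is efficient in that model, in the sense of H\'ajek and Le Cam \cite[Chapter~II]{ih}.

\begin{remark}\label{rem:array}
The proofs use only A1 and B1--B3. Hence $f$, the drift family and $\xi_0$ may depend on $n$. The integral form of $M_n$ is not used either, so an unknown level can be included in $\xi$.
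\end{remark}

For linear families, the comparison with the increment estimator can be made explicit.

\begin{cor}\label{cor:comp}
Let $\mu_\xi=\xi^\top g$. Assume A1 and the hypotheses of Theorem~3.2 or Corollary~3.1 of \cite{shi}, and let $R_n$ and $V_0$ be the normalization and the limiting covariance given there. Then Theorem~\ref{thm:clt} applies, and $R_n^2J_n^{-1}\le V_0+o(1)$.
\end{cor}

We next determine which sampling schemes permit adaptation. Let ${\cal F}_L$ be the set of spectral densities whose logarithm is $L$-Lipschitz on $\R$. Consider $\mu_\xi=\xi g$ with $\Xi=\R$, where $g$ is known, locally integrable and such that $J_n>0$. Call estimators $\widetilde\xi_n=\widetilde\xi_n(\mathbf X,g)$ \emph{adaptive over} ${\cal F}_L$ if the Kolmogorov distance between the law of $J_n^{1/2}(\widetilde\xi_n-\xi_0)$ and ${\cal N}(0,1)$ tends to zero uniformly in $f\in{\cal F}_L$, $g$ and $\xi_0$.

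\begin{thm}\label{thm:sharp}
Let $h_n\to0$ and $T_n\to\infty$.
\begin{itemize}
\item[(i)] If $T_n/\log n\to\infty$, then $\wh\xi_n$ with $D_n=\lceil n/\sqrt{T_n\log n}\rceil$ is adaptive over ${\cal F}_L$ for every $L$.
\item[(ii)] Otherwise there is an $L$ such that no sequence of estimators is adaptive over ${\cal F}_L$.
\end{itemize}
\end{thm}

Part (ii) concerns uniformity: the drift and the two spectra used in its proof depend on $n$.

\subsection{Examples}

\subsubsection{Covariance kernels}

\begin{example}[Uniformly continuous log-spectrum]\label{ex:uc}
Let $\log f$ be uniformly continuous. Comparing the series for $\phi_n$ term by term gives
\[
\omega_n\le\sup\{|\log f(\lambda)-\log f(\lambda')|:|\lambda-\lambda'|\le(D_nh_n)^{-1}\}.
\]
For the $D_n$ of Theorem~\ref{thm:sharp}(i), we have $D_nh_n\ge\sqrt{T_n/\log n}$ and $\delta_n^2\le\sqrt{\log n/T_n}+n^{-1}\log n$. So A1 holds whenever $T_n/\log n\to\infty$, for instance when $h_n=n^{-a}$ with any $0<a<1$.

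This class contains every Mat\'ern kernel, $f\propto(c^2+\lambda^2)^{-\nu-1/2}$ with $\nu>0$, and hence the Ornstein--Uhlenbeck (OU) kernel. It also contains the rational quadratic kernel $a(1+t^2/c^2)^{-\gamma}$ with $\gamma>1/2$. There $f\propto|\lambda|^{\gamma-1/2}{\cal K}_{\gamma-1/2}(c|\lambda|)$, with ${\cal K}$ the modified Bessel function, is positive and continuous, and $(\log f)'\to-c$ at $+\infty$.
\end{example}

\begin{example}[Gaussian kernel]\label{ex:gauss}
For $K(t)=ae^{-bt^2/2}$, the function $\phi_n(x)$ is proportional to $\sum_k\exp\{-(x+2\pi k)^2/(2bh_n^2)\}$. For $|x|\le\pi$, the $k$th term is at most $\exp\{-2\pi^2|k|(|k|-1)/(bh_n^2)\}$ times the zeroth. Hence $|(\log\phi_n)'|\le Ch_n^{-2}$. If $nh_n^2/\log n\to\infty$, then A1 holds with $D_n=\lceil h_n^{-1}\sqrt{n/\log n}\rceil$. Under this condition the same $D_n$ also serves for Example~\ref{ex:uc}.
\end{example}

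\begin{remark}[Thinning]
For an arbitrary scheme, keep every $\lceil T_n^{-1/2}/h_n\rceil$th observation. The new mesh tends to zero and is at least $T_n^{-1/2}$, and at most $T_n^{3/2}+1$ observations remain. The conditions of both examples then hold, and efficiency refers to the retained sample. The bounds below that are expressed through $T_n$ are thus attained under every scheme with $h_n\to0$ and $T_n\to\infty$.
\end{remark}

\subsubsection{Drift-specific convergence rates}

\begin{prop}[Linear drifts]\label{prop:lin}
Let $K$ be a Mat\'ern or Gaussian kernel.
\begin{itemize}
\item[(i)] For $\mu_\xi(t)=\xi(1+t)^m$ with any $m\in\R$, and $U(t)=\int_0^t(1+s)^m\,\df s$,
\[
J_n\ge\frac1{f(0)+h_nK(0)}\int_0^{T_n}U(t)^2\,\df t.
\]
\item[(ii)] If in addition $K$ is Gaussian, $m\notin\{0,1,2,\dots\}$ and $nh_n^2\to\infty$, then $J_n\ge\exp(c/h_n^2)$ for large $n$.
\item[(iii)] For $\mu_\xi(t)=\xi_1\sin\lambda_0t+\xi_2\cos\lambda_0t$ with known $\lambda_0>0$,
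\[
\frac{J_n}{T_n}\ge\frac1{\lambda_0^2}\diag\Bigl(\frac1{2f(\lambda_0)}+\frac1{f(0)},\ \frac1{2f(\lambda_0)}\Bigr)+o(1).
\]
\end{itemize}
\end{prop}

In case (iii) the increment estimator has limiting covariance $2\lambda_0^2f(\lambda_0)\Id_2$ \cite[Proposition~3.2]{shi}, so the variance of the first coordinate is strictly reduced. The next two families are outside the limit theorems of \cite{shi}.

\begin{prop}[Nonlinear drifts]\label{prop:non}
Let $K$ be a Mat\'ern kernel and let $\Xi$ be a bounded interval with $\ol\Xi\subset(0,\infty)$. Then B1--B3 hold for $\mu_\xi(t)=e^{-\xi t}$, with $J_n\asymp T_n$, and for $\mu_\xi(t)=\sin\xi t$, with $J_n\asymp T_n^3$.
\end{prop}

\begin{table}[ht]
\centering
\caption{Orders of the normalization under OU noise.}\label{tab}
\begin{tabular}{lll}
\hline
Drift & Increment estimator \cite{shi} & $\wh\xi_n$ (at least)\\
\hline
$\xi(1+t)^m$, $m>1$ & not covered & $T_n^{m+3/2}$\\
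\quad$0\le m\le1$ & $T_n^{m+1}$ & $T_n^{m+3/2}$\\
\quad$-1/2<m<0$ & $T_n^{2m+1}$ & $T_n^{m+3/2}$\\
\quad$m=-1/2$ & $\log T_n$ & $T_n$\\
\quad$-1<m<-1/2$ & inconsistent & $T_n^{m+3/2}$\\
\quad$m\le-1$ & inconsistent & $T_n^{1/2}$\\
$e^{-\xi t}$ & not covered & $T_n^{1/2}$\\
$\sin\xi t$ & not covered & $T_n^{3/2}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the rates. The polynomial orders in its last column are those of classical regression on levels \cite{gre,h73}, and for integrable drifts they use the fact that $Z$ is centered. What Theorem~\ref{thm:clt} adds is the attainment of $J_n$ itself, which can be far larger than the classical theory suggests. For example, under the Gaussian kernel and the sampling condition of Example~\ref{ex:gauss}, the coefficient of $(1+t)^{-1/2}$ is estimated with error $O_p(e^{-c/h_n^2})$ without knowledge of $K$. The increment estimator has error of order $1/\log T_n$.

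\section{Concluding remarks}\label{sec:concl}

If the log-spectrum is uniformly continuous and the horizon is long compared with $\log n$, ignorance of the kernel costs nothing to first order. For shorter horizons, two spectra in a fixed Lipschitz class can be impossible to tell apart reliably and yet call for different estimators.

\paragraph{Future work.}
Assumption A1 does not cover long memory, such as the rational quadratic kernel with $\gamma\le1/2$. It would be useful to allow finitely many poles and zeros. Lemma~\ref{lem:dec} relies on Gaussianity, and other noises need a substitute for it. Finally, the exponential rates presuppose exact observations, and the effect of rounding remains to be studied.

\section{Proofs}\label{sec:proofs}

We take $n$ large and often drop it from the notation. Three standard facts about $\ep\sim{\cal N}(0,\Id)$ are used.
\begin{itemize}
\item Dudley's bound: if $0\in S$ and $S$ is covered by $N(s)$ balls of radius $s$, then $\E\sup_{\theta\in S}|\theta^\top\ep|\le C\int_0^\infty\sqrt{\log N(s)}\,\df s$; see \cite{blm}.
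\item If $\Phi$ is $1$-Lipschitz, then $\Var\,\Phi(\ep)\le1$ and $\PP\{\Phi(\ep)-\E\Phi(\ep)>t\}\le e^{-t^2/2}$; see \cite{blm}.
\item If $B\ge0$, then $\PP\{|\ep^\top B\ep-\tr B|>2\sqrt{t\tr B^2}+2t\|B\|\}\le2e^{-t}$; see \cite[Lemma~1]{lm}.
\end{itemize}
Since orthogonal projections do not increase length, every matrix $A$ of full column rank satisfies
\begin{equation}\label{gm}
J_n\ge\dot M(\xi_0)^\top A(A^\top\Sigma A)^{-1}A^\top\dot M(\xi_0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cons}}

Define symmetric matrices $B_j\ge0$ by
\begin{equation}\label{Bj}
v^\top B_jv=Q_j(\Sigma^{1/2}v)/\phi(x_j),\qquad v\in\R^{n+1}.
\end{equation}
Lemma~\ref{lem:taper} gives $|\tr B_j-1|\le C_0\omega$ and $\sum_jB_j\le\kappa\,\Id$, where $\kappa=C_0D/n$ and $C_0\ge1$. Put
\[
q_j=\ep^\top B_j\ep,\qquad y_j^{(k)}=\psi_j^{(k)}/\phi(x_j),\qquad\theta_k=\theta(\xi^{(k)}).
\]
Note that $Q_j(\mathbf X-M(\xi))/\phi(x_j)=|B_j^{1/2}(\ep-\theta(\xi))|^2$.

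\medskip\noindent\underline{Step 1: the weights.}
We claim that, with probability tending to one,
\begin{equation}\label{good}
|q_j-1|\le C\rho,\qquad0\le q_j-y_j^{(0)}\le C\delta^2\qquad(1\le j\le D).
\end{equation}
The first bound follows from the quadratic form inequality with $t=2\log n$, since $\|B_j\|\le\kappa$, $\tr B_j^2\le2\kappa$ and $D\le n$. Also $y_j^{(0)}\le q_j$, because $0\in\Theta$.

For a fixed subspace ${\cal V}$, the difference $q_j-\inf_{\theta\in{\cal V}}|B_j^{1/2}(\ep-\theta)|^2$ is the squared length of the projection of $B_j^{1/2}\ep$ on $B_j^{1/2}{\cal V}$. It is a sum of at most $\dim{\cal V}$ squares of centered normal variables, each of variance at most $\kappa$. If $\operatorname{span}\Theta$ has bounded dimension, a union bound over $j$ gives $q_j-y_j^{(0)}\le C\kappa\log n\le C\delta^2$.

In the other case of B1, cover $\Theta$ by $n^C$ balls of radius $1/n$, and apply the union bound to all $j$ and all lines spanned by the centers. Moving $\theta$ from a center to a point of its ball changes $|B_j^{1/2}(\ep-\theta)|$ by at most $1/n\le\delta^2$. This proves \eqref{good}.

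From now on we work on this event. For large $n$ it implies
\begin{equation}\label{clip}
q_j\le(1+\delta)y_j^{(0)}.
\end{equation}
By \eqref{est}, $y_j^{(0)}\le y_j^{(k)}\le(1+\delta)y_j^{(0)}$. So $q$ and all $y^{(k)}$ belong to
\[
{\cal Y}=\{y\in\R^D:|y-\mathbf1|_\infty\le\eta\},\qquad\eta=C_1\rho,
\]
for a constant $C_1$. We take $C_1$ so large that $\eta^2\ge16\kappa\log(2D)$.

\medskip\noindent\underline{Step 2: the contrast.}
Let $E_j=\phi(x_j)\Sigma^{-1/2}\TT(1_{I_j})\Sigma^{-1/2}\ge0$. On $I_j$ we have $|\log\phi-\log\phi(x_j)|\le2\omega$, so $\|\sum_jE_j-\Id\|\le C\omega$. For $z\in\C^D$, the Cauchy--Schwarz inequality gives $\|\sum_j(z_j-1)E_j\|\le|z-\mathbf1|_\infty\|\sum_jE_j\|$. Hence
\[
R(z)=\Bigl(\sum_jz_jE_j\Bigr)^{-1}-\Id
\]
is holomorphic near the polydisc $|z-\mathbf1|_\infty\le2\eta$, and on it $\|R(z)\|\le\beta:=C_2\rho$. If $\psi_j=\phi(x_j)y_j$, then $\Sigma^{1/2}\Sigma[\psi]^{-1}\Sigma^{1/2}=\Id+R(y)$. This proves the assertion on $\wh\Sigma_n$, and it shows that
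\begin{equation}\label{contrast}
H_n(\xi;\psi)-H_n(\xi_0;\psi)=\theta^\top\{\Id+R(y)\}(\theta-2\ep),\qquad\theta=\theta(\xi).
\end{equation}

\medskip\noindent\underline{Step 3: decoupling.}
The function
\[
\Phi(v)=\sup_{\theta\in\Theta}\Bigl\{\frac{|\theta^\top v|}{1+|\theta|}-|\theta|^{1/2}\Bigr\}
\]
is nonnegative, convex and $1$-Lipschitz. For $k\ge0$, let $S_k$ be the supremum of $|\theta^\top\ep|/(1+|\theta|)$ over $\theta\in\Theta$ with $2^k\le1+|\theta|<2^{k+1}$, and let $S_k=0$ if there is no such $\theta$. Dudley's bound and B1 give $\E S_k\le C\sqrt{k+1}$, and $\Var\,S_k\le1$. Since
\[
\Phi(\ep)\le S_0+\sum_{k\ge1}(S_k-2^{(k-1)/2})_+\le S_0+\sum_{k\ge1}2^{-(k-1)/2}S_k^2,
\]
we obtain $\E\Phi(\ep)\le C$.

The function $G(v)=\frac14\{\Phi(v)-\E\Phi(\ep)\}_+^2$ is convex, and $\E e^{G(\ep)}\le2$ by Gaussian concentration. Put $d(y)=|y-q|/\sqrt\kappa$. By Lemma~\ref{lem:dec} and Markov's inequality, the positive part of
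\[
\sup_{y\in{\cal Y}}\bigl\{G\bigl(R(y)\ep/(2\beta)\bigr)-d(y)^2/16\bigr\}
\]
is $O_p(1)$. Taking square roots, we find a random variable $V\ge1$ with $V=O_p(1)$ such that, for all $\theta\in\Theta$ and $y\in{\cal Y}$ at once,
\begin{align}
|\theta^\top\ep|&\le(1+|\theta|)(|\theta|^{1/2}+V),\label{b1}\\
|\theta^\top R(y)\ep|&\le2\beta(1+|\theta|)\{|\theta|^{1/2}+V+d(y)\}.\label{b2}
\end{align}

\medskip\noindent\underline{Step 4: contraction.}
Let $d_k=d(y^{(k)})$. The expression \eqref{contrast} is nonpositive at $\theta=\theta_k$, $y=y^{(k-1)}$. If $|\theta_k|\ge1$ and $\beta\le1/2$, then \eqref{b1} and \eqref{b2} yield $|\theta_k|\le16(|\theta_k|^{1/2}+V+\beta d_{k-1})$. So in every case
\begin{equation}\label{rec}
|\theta_k|\le C(V+\beta d_{k-1}).
\end{equation}
By \eqref{clip}, the truncation in \eqref{est} can only move a weight closer to $q_j$. Therefore
\[
\Bigl|\sqrt{y_j^{(k)}}-\sqrt{q_j}\Bigr|\le\Bigl||B_j^{1/2}(\ep-\theta_k)|-|B_j^{1/2}\ep|\Bigr|\le|B_j^{1/2}\theta_k|.
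\]
As $y_j^{(k)},q_j\le2$ and $\sum_jB_j\le\kappa\,\Id$, it follows that $d_k\le3|\theta_k|$. Since $\beta\to0$, \eqref{rec} gives $d_k\le CV+e^{-1}d_{k-1}$. Also $d_0\le\sqrt{D/\kappa}\le\sqrt n$. Thus $d_k\le CV+e^{-k}\sqrt n$, and consequently $d_{k_*-1}\le CV$ and $|\theta(\wh\xi_n)|\le CV$.

\medskip\noindent\underline{Step 5: conclusion.}
By \eqref{b1}, $\ell_n(\xi)\ge0$ also implies $|\theta(\xi)|\le CV$. On the set $\{\xi:|\theta(\xi)|\le CV\}$, formulas \eqref{contrast} and \eqref{b2} show that
\[
\bigl|H_n(\xi;\psi^{(k_*-1)})-H_n(\xi_0;\psi^{(k_*-1)})+2\ell_n(\xi)\bigr|\le C\beta V^2.
\]
Since $\wh\xi_n$ minimizes this contrast, $\sup\ell_n-\ell_n(\wh\xi_n)\le C\beta V^2=O_p(\rho_n)$.

Consistency under \eqref{sep} follows from $|\theta(\wh\xi_n)|=O_p(1)$. If \eqref{sep} fails, then along a subsequence there are $\xi_n$ with $|\xi_n-\xi_0|\ge r$ and $|\theta_n(\xi_n)|\le C$. The total variation distance between the laws of $\mathbf X$ under $\xi_n$ and $\xi_0$ then stays away from one, which rules out uniform consistency.\qed

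\subsection{Proof of Theorem~\ref{thm:clt}}

The matrix $\Pi=\Sigma^{-1/2}\dot M(\xi_0)J_n^{-1/2}$ satisfies $\Pi^\top\Pi=\Id_p$ and $\Pi^\top\ep=\Delta_n$. Put $e(u)=\theta(\xi_{n,u})-\Pi u$. Then $e(0)=0$, and by B2 the Lipschitz constant of $e$ on $\{|u|\le r\}$ tends to zero. Hence $\sup_{|u|\le r}|e(u)|\to0$, and $\E\sup_{|u|\le r}|e(u)^\top\ep|\to0$ by Dudley's bound. This proves \eqref{lan}.

By Theorem~\ref{thm:cons} and B3, $\wh u=J_n^{1/2}(\wh\xi_n-\xi_0)=O_p(1)$. Applying \eqref{lan} at $u=\Delta_n$ and at $u=\wh u$, we get
\[
\tfrac12|\wh u-\Delta_n|^2=\ell_n(\xi_{n,\Delta_n})-\ell_n(\wh\xi_n)+o_p(1)\le o_p(1),
\]
again by Theorem~\ref{thm:cons}. Finally, B2 and the bound on $\wh\Sigma_n$ give, with errors in operator norm,
\[
J_n^{-1/2}\wh J_nJ_n^{-1/2}=\{\Pi+o_p(1)\}^\top\{\Id+o_p(1)\}\{\Pi+o_p(1)\}=\Id_p+o_p(1).
\]
The $\chi^2$ limit follows.\qed

\subsection{Proof of Corollary~\ref{cor:comp}}

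Let $g_i=g(t_{i-1})$, and define $A$ by $A^\top\mathbf Z=\sum_ig_i(Z_{t_i}-Z_{t_{i-1}})$. For a linear family, the hypotheses in \cite{shi} imply that $g$ is Lipschitz, that $R_n\to\infty$, and that for some sequence $a_n$ and some matrix $I_0>0$,
\[
\frac1{a_n}\sum_ig_ig_i^\top\to I_0,\qquad\frac{nh^2}{a_n}\to0,\qquad\frac{R_n^2}{(a_nh)^2}A^\top\Sigma A\to I_0V_0I_0>0.
\]
Hence $A^\top\dot M=h\sum_ig_ig_i^\top+O(h^2\sqrt{na_n})=a_nh\{I_0+o(1)\}$. By \eqref{gm}, $J_n\ge R_n^2\{V_0^{-1}+o(1)\}$. In particular $J_n^{-1}\to0$, so Remark~\ref{rem:B}(a) applies.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

For (i), take any sequence of triples $(f,g,\xi_0)$ with $f\in{\cal F}_L$. Example~\ref{ex:uc} gives A1, and Remark~\ref{rem:B}(a) gives B1--B3. By Remark~\ref{rem:array}, Theorem~\ref{thm:clt} holds along every such sequence, which is the required uniformity.

For (ii), pass to a subsequence on which $T\le c_*\log n$, and put $\Lambda=8c_*/h$. Then
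\begin{equation}\label{Lam}
n/\Lambda\le\tfrac18\log n,\qquad\Lambda/n\to0.
\end{equation}
Let $\varphi_0(x)=e^{\Lambda|x|}$ on $[-\pi,\pi]$, extended periodically. For complex polynomials $P\ne0$ of degree at most $n$, set
\[
\nu(P)=\int_{-\pi}^\pi|P(e^{\ii x})|^2\varphi_0(x)\,\df x,\qquad
\varrho(\tau)=\max_P\frac1{\nu(P)}\int_{-\tau}^\tau|P(e^{\ii x})|^2\varphi_0(x)\,\df x.
\]
We shall perturb $\varphi_0$ near its minimum so that the covariance matrix changes in essentially one direction.

\medskip\noindent\underline{Step 1: $\varrho(1/\Lambda)\to0$.}
Let $\nu(P)=1$, $|x_0|\le1/\Lambda$ and $r=1-1/\Lambda$. Replacing a factor $z-a$ by $1-\bar az$ preserves $|P|$ on the unit circle, so we may assume that all zeros satisfy $|a|\ge1$. For $|z|=1$,
\[
|rz-a|^2-r|z-a|^2=(1-r)(|a|^2-r)\ge0.
\]
Thus $|P(e^{\ii x_0})|^2\le r^{-n}|P(re^{\ii x_0})|^2$, and $r^{-n}\le e^{2n/\Lambda}\le n^{1/4}$. The Poisson density $p_r(x)=\frac1{2\pi}\frac{1-r^2}{1-2r\cos x+r^2}$ satisfies
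\[
\frac1{2\pi}\frac{\Lambda^{-1}}{\Lambda^{-2}+x^2}\le p_r(x)\le\Lambda,\qquad\text{so that}\qquad\Lambda\int_{-\pi}^\pi|x|p_r(x)\,\df x\ge\frac{\log\Lambda}\pi.
\]
By subharmonicity of $\log|P|$ and Jensen's inequality,
\begin{align*}
\log|P(re^{\ii x_0})|^2&\le\int_{-\pi}^\pi\bigl\{\log(|P(e^{\ii x})|^2\varphi_0(x))-\Lambda|x|\bigr\}p_r(x-x_0)\,\df x\\
&\le\log\Lambda-\pi^{-1}\log\Lambda+1.
\end{align*}
Integration over $x_0$ gives $\varrho(1/\Lambda)\le2e^2n^{1/4}\Lambda^{-1/\pi}$, which tends to zero by \eqref{Lam}. Since $\varrho$ is continuous and $\varrho(\pi)=1$, we can fix $\tau\in[1/\Lambda,\pi]$ with $\varrho(\tau)=1/2$.

\medskip\noindent\underline{Step 2: the second spectrum.}
For $s\ge0$ and $|x|\le\pi$, put
\[
\varphi_1(x)=\varphi_0(x)\exp\{s(1-10|x|/\tau)_+\}.
\]
Let $\Gamma_k=\TT(\varphi_k)$ and $A=\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}\ge0$. The eigenvalues $\alpha_0\ge\alpha_1\ge\cdots$ of $A$ are the min--max values of the quotient $\int|P|^2(\varphi_1-\varphi_0)\,\df x/\nu(P)$.

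Let $P$ attain $\varrho(\tau)$, with $\nu(P)=1$. Divide $[-\tau,\tau]$ into $20$ equal intervals. One of them, with center $x_*$, carries $|P|^2\varphi_0$-mass at least $1/40$. Translation by $x_*$ changes $\varphi_0$ by a factor of at most $e^{\Lambda\tau}$. Testing the quotient on $P(e^{\ii x_*}z)$ therefore gives
\[
\alpha_0\ge(e^{s/2}-1)e^{-2\Lambda\tau}/40.
\]
This exceeds one at $s=12\Lambda\tau$, because $\Lambda\tau\ge1$. By continuity we can fix $s\le12\Lambda\tau$ with $\alpha_0=1$. Then $\log\varphi_1$ is $121\Lambda$-Lipschitz.

If $\deg P\le n-1$, the relations $\varrho(\tau)=1/2$ and $|e^{\ii x}-1|\ge2|x|/\pi$ give $\nu((z-1)P)\ge(2\tau^2/\pi^2)\nu(P)$. By iteration, $\nu((z-1)^kP)\ge(2\tau^2/\pi^2)^k\nu(P)$ when $\deg P\le n-k$. On the other hand, since $\alpha_0=1$,
\[
\int_{-\pi}^\pi|e^{\ii x}-1|^{2k}|P|^2(\varphi_1-\varphi_0)\,\df x\le(\tau/10)^{2k}\nu(P).
\]
The multiples of $(z-1)^k$ form a subspace of codimension $k$. Hence
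\begin{equation}\label{eig}
\alpha_k\le(\pi^2/200)^k\le20^{-k},\qquad\tr A\le2.
\end{equation}

Both matrices come from continuous-time noises. Set
\[
f_k(\lambda)=h\,\varphi_k(h\lambda)\frac{e^{-|\lambda|}}{\sum_{l\in\mathbb Z}e^{-|\lambda+2\pi l/h|}},\qquad k=0,1.
\]
The translates of the last factor by multiples of $2\pi/h$ sum to one. So $f_k$ is even and integrable, and its sampled density is $\varphi_k$. Moreover $f_k\in{\cal F}_L$ with $L=968c_*+2$.

\medskip\noindent\underline{Step 3: the drift.}
Let $v$ be a real unit vector with $Av=v$. Let $e_0$ be the coordinate vector of time zero, and put $b=\Gamma_0^{1/2}e_0/|\Gamma_0^{1/2}e_0|$. Toeplitz matrices have constant diagonals, so by \eqref{eig} and \eqref{Lam},
\[
(b^\top v)^2\le b^\top Ab=\frac{\tr(\Gamma_0A)}{\tr\Gamma_0}\le\frac{2e^{\pi\Lambda}\pi\Lambda}{(n+1)(e^{\pi\Lambda}-1)}\to0.
\]
There is therefore a unit vector $\gamma\perp b$ with $\gamma^\top v=1/\sqrt2$. The vector $u=\Gamma_0^{1/2}\gamma$ has $u_0=0$, so some smooth $g$ satisfies $\int_0^{t_i}g=u_i$ for all $i$.

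For this drift, $Y=\Gamma_0^{-1/2}\mathbf X$ has law ${\cal N}(\xi\gamma,\Id+kA)$ under $f_k$. The information and the generalized least squares estimator under $f_k$ are
\[
J^{[k]}=\gamma^\top(\Id+kA)^{-1}\gamma,\qquad\xi_k^*=\gamma^\top(\Id+kA)^{-1}Y/J^{[k]}.
\]
We have $J^{[0]}=1$, and $J^{[1]}\ge\frac14+\frac{10}{21}>0.7$ by \eqref{eig}. Write $\xi_0^*-\xi_1^*=a^\top Y$. Then $a^\top\gamma=0$ and $a^\top v=2^{-1/2}\{1-1/(2J^{[1]})\}\ge1/5$. Under $f_0$ and for every $\xi$, it follows that
\begin{equation}\label{gap}
\xi_0^*-\xi_1^*\sim{\cal N}(0,|a|^2),\qquad|a|\ge1/5.
\end{equation}

\medskip\noindent\underline{Step 4: contradiction.}
Suppose that $\widetilde\xi_n$ is adaptive over ${\cal F}_L$. Give $\xi$ the prior ${\cal N}(0,n^2)$, and let $\PP_k$ be the joint law of $(\xi,\mathbf X)$ under $f_k$. By uniformity, $\sqrt{J^{[k]}}(\widetilde\xi_n-\xi)\toD{\cal N}(0,1)$ under $\PP_k$.

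The posterior mean is $\bar\xi_k=\xi_k^*J^{[k]}/(J^{[k]}+n^{-2})=\xi_k^*+o_p(1)$. The variable $\sqrt{J^{[k]}}(\bar\xi_k-\xi)$ is independent of $\mathbf X$ and also tends to ${\cal N}(0,1)$. Dividing characteristic functions shows that $\widetilde\xi_n-\bar\xi_k\to0$, and hence $\widetilde\xi_n-\xi_k^*\to0$, in $\PP_k$-probability.

Now $\df\PP_0/\df\PP_1\le\det(\Id+A)^{1/2}\le e$ by \eqref{eig}. So both convergences hold under $\PP_0$, and $\xi_0^*-\xi_1^*\to0$ in $\PP_0$-probability. This contradicts \eqref{gap}.\qed

\subsection{Proof of Proposition~\ref{prop:lin}}

(i) The superlevel sets of $f$ are intervals, and an interval of length $l$ contains at most $1+lh/(2\pi)$ points of a grid of spacing $2\pi/h$. Integration over the levels gives $h\phi_n\le f(0)+hK(0)$. Hence
\begin{equation}\label{low}
u^\top\Sigma^{-1}u\ge\frac{h|u|^2}{f(0)+hK(0)},\qquad u\in\R^{n+1}.
\end{equation}
Since $U$ is nonnegative and increasing, $h\sum_iU(t_i)^2\ge\int_0^TU^2$.

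(ii) We apply \eqref{gm} to the $k$th forward difference at time zero. For $U$ this difference equals $h^kU^{(k)}(t)$ at some $t\in[0,kh]$, where
\[
U^{(k)}(t)=m(m-1)\cdots(m-k+2)(1+t)^{m+1-k}.
\]
There is $c\in(0,1]$ with $|m-i|\ge c(i+2)$ for all integers $i\ge0$. So for $\max(m+1,1/h)\le k\le n$, the difference has modulus at least $h^kc^kk!\,(2kh)^{m+1-k}$. The same difference of $Z$ has variance at most
\[
\frac{h^{2k}}{2\pi}\int\lambda^{2k}f(\lambda)\,\df\lambda=ah^{2k}b^k(2k-1)!!\le ah^{2k}(2b)^kk!.
\]
Using $k!\ge(k/e)^k$, we obtain
\[
J_n\ge a^{-1}(2kh)^{2m+2}\Bigl(\frac{c^2}{8ebkh^2}\Bigr)^k.
\]
The choice $k=\lfloor c^2/(8e^3bh^2)\rfloor$ is admissible and gives $J_n\ge e^k$ for large $n$.

(iii) Let $A$ have rows $(1,\cos\lambda_0t_i,\sin\lambda_0t_i)$. The rows of $\dot M$ are $\lambda_0^{-1}(1-\cos\lambda_0t_i,\sin\lambda_0t_i)$, and $hA^\top A/T\to\diag(1,\frac12,\frac12)$. The kernel is continuous, integrable and decreasing in $|t|$. Summing first at a fixed lag and using dominated convergence, we get for $\lambda,\lambda'\in\{0,\pm\lambda_0\}$
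\[
\frac{h^2}T\sum_{j,k}e^{\ii\lambda t_j-\ii\lambda't_k}K(t_j-t_k)\to f(\lambda)1_{\{\lambda=\lambda'\}}.
\]
Hence $h^2A^\top\Sigma A/T\to\diag(f(0),\frac12f(\lambda_0),\frac12f(\lambda_0))$, and \eqref{gm} gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:non}}

Let $u$ be the vector of samples of a smooth, compactly supported function $U$. Fourier inversion and the Cauchy--Schwarz inequality give, for every vector $a$,
\[
(a^\top u)^2\le(a^\top\Sigma a)\,\frac1{2\pi}\int\frac{|\wh U(\lambda)|^2}{f(\lambda)}\,\df\lambda.
\]
Since $1/f$ grows polynomially, $u^\top\Sigma^{-1}u\le C\sum_{l\le l_0}\int|U^{(l)}|^2$ for a fixed $l_0$. We apply this to $U_\xi(t)=\int_0^t\mu_\xi$ and its $\xi$-derivatives, multiplied by a cutoff that equals one on $[0,T]$, vanishes outside $[-1,T+1]$ and has bounded derivatives.

For $\mu_\xi(t)=e^{-\xi t}$, the first two derivatives of $\theta_n$ are then $O(\sqrt T)$. Also $-\partial_\xi U_\xi(t)=\int_0^tse^{-\xi s}\,\df s\ge c$ for $t\ge1$. By \eqref{low}, Remark~\ref{rem:B}(b) applies with $r_n=\sqrt T$.

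For $\mu_\xi(t)=\sin\xi t$, we have $U_\xi(t)=(1-\cos\xi t)/\xi$, and we claim that
\begin{equation}\label{freq}
|\partial_\xi^k\theta_n(\xi)|\le CT^{k+1/2}\quad(k=0,1,2),\qquad|\theta_n(\xi)|^2\ge cT\min\{1,T^2(\xi-\xi_0)^2\}.
\end{equation}
The upper bounds follow as before. For the lower bound we use \eqref{low}. It suffices to treat sequences $\xi_n\ne\xi_0$ for which $v_n=T(\xi_n-\xi_0)$ has a limit $v\in[-\infty,\infty]$. If $v$ is infinite, the grid average of $(U_{\xi_n}-U_{\xi_0})(t)\cos\xi_0t$ tends to $1/(2\xi_0)$, so the mean square of $U_{\xi_n}-U_{\xi_0}$ stays away from zero. If $v$ is finite, then
\[
\frac{U_{\xi_n}(t)-U_{\xi_0}(t)}{v_n}=\frac2{\xi_0v_n}\sin\frac{v_nt}{2T}\,\sin\frac{(\xi_n+\xi_0)t}2+O(T^{-1}).
\]
Its mean square on the grid tends to $2\xi_0^{-2}\int_0^1v^{-2}\sin^2(vs/2)\,\df s>0$, read by continuity at $v=0$. This proves \eqref{freq}.

From \eqref{freq} we get $J_n\asymp T^3$ and B3, and the supremum in B2 is $O(T^{-1/2})$. If $r^2<cT$, the set $\{\xi:|\theta_n(\xi)|\le r\}$ has diameter at most $CrT^{-3/2}$, so its image is covered by $Cr/s$ balls of radius $s$. Otherwise all of $\Theta_n$ is covered by $CT^{3/2}/s\le Cr^3/s$ such balls. Finally $|\theta_n|\le C\sqrt T\le n$, so B1 holds.\qed

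\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:taper}
There is an absolute constant $C_0\ge1$ such that, if $\omega_n\le1/3$ and $N\le n/2$, the matrices \eqref{Bj} satisfy
\[
|\tr B_j-1|\le C_0\omega_n,\qquad\sum_{j=1}^DB_j\le\frac{C_0D}n\,\Id.
\]
\end{lem}

\begin{proof}
Let $|x|\le\pi$. The $r$th factor in \eqref{taper} has modulus at most $\min\{1,\pi/(k_r|x|)\}$, which is at most $1/3$ when $r\le D|x|/\pi$. Therefore
\[
|W(x)|^2\le9^{1-D|x|/\pi}\le9e^{-2D|x|/3}.
\]
Also, $W$ is the characteristic function of a sum of independent discrete uniform variables, with variance $\sum_r(k_r^2-1)/12\le3D^2$. Hence $|W(x)|^2\ge1-3D^2x^2\ge1/4$ for $|x|\le1/(2D)$, and $|w|^2=\frac1{2\pi}\int_{-\pi}^\pi|W|^2\ge1/(8\pi D)$. The window $F=|W|^2/|w|^2$ thus satisfies
\[
\frac1{2\pi}\int_{-\pi}^\pi F=1,\qquad F(x)\le CDe^{-2D|x|/3}.
\]
If $t$ is the distance from $x$ to $x_j$ on the circle, then $|\log\{\phi(x)/\phi(x_j)\}|\le\omega(1+Dt)$. Since $\tr B_j=\frac1{2\pi}\int_{-\pi}^\pi F(x-x_j)\phi(x)/\phi(x_j)\,\df x$, we get
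\[
|\tr B_j-1|\le C\omega\int_0^\infty D(1+Dt)e^{-Dt/3}\,\df t\le C\omega.
\]
The points $x_j$ are $\pi/D$ apart, so the same bounds give
\begin{equation}\label{frame}
\sup_x\sum_jF(x-x_j)\frac{\phi(x)}{\phi(x_j)}\le CD.
\end{equation}

Define a complex matrix ${\cal A}$ by
\[
({\cal A}v)_{js}=\frac1{|w|\phi(x_j)^{1/2}}\sum_kw_ke^{-\ii kx_j}(\Sigma^{1/2}v)_{s+k}.
\]
Then $\sum_jv^\top B_jv=|{\cal A}v|^2/(n+1-N)$. For a complex array $a=(a_{js})$, put $a_j(x)=\sum_sa_{js}e^{\ii sx}$. By the Cauchy--Schwarz inequality, \eqref{frame} and Parseval's identity,
\[
|{\cal A}^\top a|^2=\E|a^\top{\cal A}\ep|^2=\frac1{2\pi}\int_{-\pi}^\pi\Bigl|\sum_j\frac{a_j(x)W(x-x_j)}{|w|\phi(x_j)^{1/2}}\Bigr|^2\phi(x)\,\df x\le CD|a|^2.
\]
So $\|{\cal A}\|^2\le CD$, which proves the second assertion.
\end{proof}

The last lemma uses the following case of Harg\'e's inequality \cite[Theorem~1.1]{har}. If a random vector $Y$ has an even log-concave density with respect to the law of a centered Gaussian vector $Y'$, then $\E\Psi(Y)\le\E\Psi(Y')$ for every convex $\Psi\ge0$. The change of measure in the proof is familiar from PAC-Bayesian bounds \cite{cat}, and adding noise to a statistic before conditioning on it is used in selective inference \cite{tt}. Here the added noise is complex, so that it averages out exactly and appears only in the proof.

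\begin{lem}[Decoupling]\label{lem:dec}
Let $\ep\sim{\cal N}(0,\Id_{n+1})$. Let $B_1,\dots,B_D\ge0$ satisfy $\sum_jB_j\le\kappa\,\Id$, and put $q(v)=(v^\top B_jv)_{j\le D}$. Suppose that $16\kappa\log(2D)\le\eta^2\le1/4$. Let $R$ be a square-matrix-valued function that is holomorphic near $\mathbb D=\{z\in\C^D:|z-\mathbf1|_\infty\le2\eta\}$ and real at real points, with $\|R\|\le\beta$ on $\mathbb D$. Then, for every convex $G:\R^{n+1}\to\R$,
\[
\E\sup_{y\in\R^D,\ |y-\mathbf1|_\infty\le\eta}\exp\Bigl\{G\Bigl(\frac{R(y)\ep}{2\beta}\Bigr)-\frac{|y-q(\ep)|^2}{16\kappa}\Bigr\}\le2\,\E e^{G(\ep)}.
\]
\end{lem}

\begin{proof}
Let $\zeta\in\C^D$ have density $p(\zeta)\propto\exp\{-|\zeta|^2/(16\kappa)\}$. The event $\{|\zeta|_\infty\le\eta\}$ has probability at least $1-De^{-\eta^2/(16\kappa)}\ge1/2$. Let $\E'$ denote expectation over $\zeta$ conditioned on this event. Put $S(z)=\operatorname{Re}R(z)/(2\beta)$, with the real part taken entrywise, so that $\|S\|\le1/2$ on $\mathbb D$.

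Fix $\ep$ and $y$, and write $q=q(\ep)$. The conditional law of $\zeta$ is invariant under rotation of each coordinate. The mean value property and symmetry therefore give
\[
\frac{R(y)}{2\beta}=\E'S(y+\zeta),\qquad\E'\log\frac{p(y+\zeta-q)}{p(\zeta)}=-\frac{|y-q|^2}{16\kappa}.
\]
By Jensen's inequality for $G$ and then for the exponential,
\begin{align}
\exp\Bigl\{G\Bigl(\frac{R(y)\ep}{2\beta}\Bigr)-\frac{|y-q|^2}{16\kappa}\Bigr\}
&\le\E'\Bigl[e^{G(S(y+\zeta)\ep)}\frac{p(y+\zeta-q)}{p(\zeta)}\Bigr]\notag\\
&\le2\int_{\mathbb D}e^{G(S(z)\ep)}p(z-q)\,\df z.\label{pac}
\end{align}
The last expression does not involve $y$.

Now fix $z\in\mathbb D$, and let $Y$ have density proportional to $p(z-q(v))e^{-|v|^2/2}$. Up to a constant, minus the logarithm of this density is
\[
\frac{|v|^2}4+\Bigl\{\frac{|v|^2}4-\frac1{8\kappa}\sum_j(\operatorname{Re}z_j)\,v^\top B_jv\Bigr\}+\frac1{16\kappa}\sum_j(v^\top B_jv)^2.
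\]
The quadratic form in braces is nonnegative, because $\operatorname{Re}z_j\le2$ and $\sum_jB_j\le\kappa\,\Id$. The last sum is convex. So $Y$ has an even log-concave density with respect to ${\cal N}(0,2\,\Id)$, and Harg\'e's inequality gives
\[
\E e^{G(S(z)Y)}\le\E e^{G(\sqrt2S(z)\ep)}\le\E e^{G(\ep)}.
\]
For the second inequality, add an independent ${\cal N}(0,\Id-2S(z)S(z)^\top)$ vector and use Jensen's inequality. We have shown that
\[
\E\bigl[e^{G(S(z)\ep)}p(z-q(\ep))\bigr]\le\E e^{G(\ep)}\cdot\E\,p(z-q(\ep)).
\]
The last factor integrates over $z$ to at most one. Taking expectations in \eqref{pac} completes the proof.
\end{proof}

\end{document}
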